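# Bisimilarity of Bounds on Timed Automata: Undecidable with Two Clocks, Not Analytical with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen, Larsen, Mardare and Pedersen compare states of a weighted transition system by the lower and upper bounds of the weights with which they reach each equivalence class. On image-finite systems they characterize the resulting bisimilarity by a modal logic. We study how far this carries over to timed automata, where a transition is a delay followed by an edge and its weight is the delay. Their bisimilarity then lies between timed and time-abstract bisimilarity, which are both decidable. We prove that it is decidable with one clock and undecidable with two. With three or more clocks it is complete for the coinductive sets of second-order arithmetic, and hence not analytical. Equivalence in their logic is $\Pi^0_1$-complete from two clocks on. Finally, on one fixed three-clock automaton, no logic with an analytical satisfaction relation characterizes the bisimilarity.

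## 1. Introduction

When the durations of actions are only known approximately, one would like to compare models without inspecting every duration they allow. With cyber-physical systems in mind, Hansen, Larsen, Mardare and Pedersen [HLMP18] proposed to keep only the infimum and the supremum of the weights leading from a state to an equivalence class. They call the resulting relation generalized weighted bisimilarity. They match it with a decidable modal logic of bounds, and prove that bisimilarity and logical equivalence agree on image-finite weighted transition systems (WTSs). An example with infinitely many states shows that some restriction is needed.

The usual finite description of a system with uncertain durations is a timed automaton [AD94]. It defines a WTS in which a transition waits and then follows an edge, the weight being the time waited. This WTS is rarely image-finite, but there are good reasons to expect the theory to extend to it. Matching weights exactly gives timed bisimilarity, which is finer, and ignoring them gives time-abstract bisimilarity, which is coarser. Region constructions decide both [Čer92, LY97], and timed bisimilarity is characterized by a logic with decidable model checking [LLW95].

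In this paper we show that this expectation fails. Our first result finds the exact number of clocks at which decidability is lost. Generalized weighted bisimilarity is decidable for one clock (Theorem 6.2). For two clocks it is undecidable, and so is every relation between it and logical equivalence (Theorem 4.4).

Our second result measures the failure of the logical characterization. Logical equivalence remains $\Pi^0_1$-complete when more clocks are added. Bisimilarity, from three clocks on, is complete for the coinductive sets, and so is at least as hard as truth in second-order arithmetic (Theorem 5.5). Enriching the logic cannot close this gap as long as model checking stays decidable, or even analytical (Corollary 5.6).

The lower bounds use ordinary timed automata, without invariants, diagonal guards or prices. They rest on the feature that sets this bisimilarity apart: a transition is invisible if the same class is also reached by a lighter and by a heavier one.

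### Related Work

The closest result is the example in [HLMP18] of two logically equivalent states that are not bisimilar. We borrow from it the idea of masking a weight by two others. That example is not presented by a timed automaton and says nothing about computability. We know of no earlier study of this bisimilarity on timed automata.

Guha et al. [GKNA13] give decision procedures for several relations on timed automata, among them a faster-than preorder lying between timed and time-abstract bisimilarity. There delays are separate transitions and one side is always the faster one, so those results concern different relations.

Masking lets us compare two time differences. When additive constraints are allowed in guards, emptiness is decidable with two clocks and undecidable with four [BD00], and undecidability with three was shown recently [Add26]. Our guards have no such constraints, and two clocks already suffice.

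Our reductions pass through equations over sets of reals. For sets of integers, Jeż and Okhotin [JO10] showed that least and greatest solutions of equations with union, intersection and addition give the $\Sigma^0_1$ and the $\Sigma^1_1$ sets. We use Jeż's trick of intersecting two sums to remove unwanted terms [Jeż08]. Our gadget for existential choice is a form of Defender's forcing, with which Jančar and Srba [JS08] obtain $\Sigma^1_1$-complete bisimilarity problems. Here the choice ranges over the reals. We also use three familiar devices: periodic resets that preserve clock values [HKPV98], compiling simple updates into locations [BDFP04], and timed automorphisms [BL12].

## 2. Model

We first recall the notions of [HLMP18]. A WTS $(S,\to,\ell)$ has transitions $s\xrightarrow{d}t$ with $d\in\mathbb R_{\ge0}$, and $\ell$ labels states with sets of atomic propositions. For $T\subseteq S$, let $\theta^-(s)(T)$ and $\theta^+(s)(T)$ be the infimum and supremum of the weights of the transitions from $s$ into $T$. If there are none, they are $-\infty$ and $\infty$. We call them the *bounds* from $s$ to $T$.

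A *bisimulation* is an equivalence relation in which related states have the same label and the same bounds to every class. The largest one is *bisimilarity*, written $\sim$.

The logic $\mathcal L$ has atomic propositions, Boolean connectives and, for $r\in\mathbb Q_{\ge0}$, the modalities
$$s\models L_r\varphi\iff\theta^-(s)([\![\varphi]\!])\ge r,\qquad s\models M_r\varphi\iff\theta^+(s)([\![\varphi]\!])\le r .$$
Thus $\Diamond=L_0$ is the usual diamond, and $\Box$ is its dual. We write $s\equiv t$ if $s$ and $t$ satisfy the same formulae. By [HLMP18], bisimilarity with exactly matching weights implies $\sim$, and $\sim$ implies $\equiv$.

**Lemma 2.1.** *Bisimilarity is the largest relation $\mathcal R$ such that $s\mathcal Rt$ implies $\ell(s)=\ell(t)$, the following condition, and its mirror image for transitions of $t$. For every $s\xrightarrow{d}s'$ and $\varepsilon>0$ there are $t\xrightarrow{d_1}t_1$ and $t\xrightarrow{d_2}t_2$ with $s'\mathcal Rt_1$, $s'\mathcal Rt_2$, $d_1<d+\varepsilon$ and $d_2>d-\varepsilon$.*

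*Proof.* An equivalence relation has this property exactly when it is a bisimulation. The relations with the property include the identity and are closed under converse, composition and union. Hence the largest one is an equivalence relation. ∎

Given an equivalence relation $\approx$, a transition $s\xrightarrow{d}s'$ is *masked at $t$* if there are $t\xrightarrow{d_1}t_1$ and $t\xrightarrow{d_2}t_2$ with $d_1\le d\le d_2$ and $t_1\approx s'\approx t_2$. The two transitions may coincide. A pair of states is *balanced* if they have the same label and every transition of either is masked at the other.

**Lemma 2.2.** *Let $\approx$ be the equivalence relation generated by a set $\mathcal P$ of pairs. If every pair in $\mathcal P$ is balanced, then $\mathcal P\subseteq{\sim}$.*

*Proof.* The states of a balanced pair have the same label and the same bounds to each $\approx$-class. This property passes to the generated equivalence relation. ∎

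**Definition 2.3.** A *timed automaton* has finitely many labeled locations, $k$ clocks, and finitely many edges. An edge has a source, a target, a set of clocks to reset, and a guard. The guard is a conjunction of comparisons of single clocks with natural numbers. The states of the associated WTS are the pairs $(q,v)$ of a location and a valuation $v\in\mathbb R_{\ge0}^k$, labeled as $q$ is. We have $(q,v)\xrightarrow{d}(q',v')$ if $v+d$ satisfies the guard of an edge from $q$ to $q'$ whose resets turn $v+d$ into $v'$.

The problem $\mathrm{Bisim}_k$ asks, given a timed automaton with $k$ clocks and locations $q,q'$, whether $(q,\mathbf 0)\sim(q',\mathbf 0)$. The problem $\mathrm{Equiv}_k$ asks the same for $\equiv$.

Our constructions are easier to read when time counts down.

**Definition 2.4.** A *timer automaton* has $k$ timers in place of clocks. They decrease at rate $1$ and may become negative. Guards compare single timers with rational constants. In place of resets, an edge has an *update* $(e_1,\dots,e_k)$ giving the new values. Each $e_i$ is a constant or a timer plus a constant, and no timer occurs twice. We require that, for some $N$, composing the updates of any $N$ consecutive edges yields a tuple of constants. The WTS is defined as before, with states written $(q;\tau_1,\dots,\tau_k)$.

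**Lemma 2.5.** *Let $\mathcal T$ be a timer automaton with $k$ timers.*

1. *From $\mathcal T$ and states $s,t$ with rational values one can compute a timed automaton with $k$ clocks and locations $q,q'$ such that $s\sim t$ iff $(q,\mathbf 0)\sim(q',\mathbf 0)$, and likewise for $\equiv$.*
2. *If the constants of $\mathcal T$ are integers, there is a timed automaton with $k$ clocks and a location $\hat q$ for each location $q$ of $\mathcal T$, such that $(q;\tau)\mapsto(\hat q,\mathbf 1-\tau)$ preserves and reflects $\sim$ for $\tau\in[0,1]^k$.*

*Proof.* Use locations $(q,\pi,c_1,\dots,c_k)$, where $\pi$ is a permutation and timer $i$ is understood to equal $c_i$ minus clock $\pi(i)$. Guards on timers become guards on clocks. An entry "timer $j$ plus $c$" of an update takes over the clock of timer $j$, with offset $c_j+c$. A constant entry $c$ takes one of the remaining clocks, resets it, and has offset $c$. By the requirement on $N$, finitely many starting locations generate finitely many locations.

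Each new state has exactly the transitions of the timer state that it represents, up to representation of the targets. So $\sim$ and $\equiv$ are preserved and reflected. For (2), start with offsets $1$. For (1), start with the values of $s$ and $t$ as offsets, and finally clear denominators. This multiplies all weights by a positive integer, which affects neither $\sim$ nor $\equiv$. ∎

**Example 2.6.** Take timers $z,x,y$. Let the location $E$ have one edge, with guard $z=0$, to a sink. For $r\ge0$ the state $E(r)=(E;r,0,0)$ has a single transition, of weight $r$, so these states are pairwise non-bisimilar.

Let $X^0$ and $X^1$ be equally labeled locations. Give both of them two edges to $E$: one with guard $z=0$ and update $(x,0,0)$, and one with guard $z=-3$ and update $(x+3,0,0)$. Give $X^0$ a third edge to $E$, with guard $x=-2$ and update $(y+2,0,0)$.

Let $0\le a\le b\le1$. Both $(X^0;0,a,b)$ and $(X^1;0,a,b)$ reach $E(a)$ with weights $0$ and $3$. The former also reaches $E(b-a)$ with weight $2+a$. Hence they are bisimilar iff $b-a=a$, a condition that no union of clock regions expresses.

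## 3. Concealment

To exploit masking, we need states that are reached after different delays to be bisimilar, although their timers hold data. We achieve this with a process that can guess all possible data. A process that can also replay the true data differs from it only in what happens after the replay.

Fix $k\in\{2,3\}$ and timers $x_0,\dots,x_{k-1}$, also written $z,x,y$. The sets of *positions* are
$$\Delta_2=[0,1],\qquad\Delta_3=\{(a,b)\mid0\le a\le b\le1\}.$$
Given a finite set of *variables*, we build the following locations and edges.

- **Variables.** Each variable $X$ has locations $X^0$ and $X^1$, both labeled $\{X\}$. For $\mathbf a\in\Delta_k$ we write $X^i(\mathbf a)=(X^i;0,\mathbf a)$.
- **Probes.** For $0<j<k$ there is a sink $P_j$ labeled $\{p_j\}$. Each $X^i$ has an edge to $P_j$ with guard $x_j=0$, and will have no other edge to a sink.
- **Guessing.** There are locations $G_0,\dots,G_k$. For $j<k$, an edge with update $(x_0,\dots,x_{j-1},1,0,\dots,0)$ leads from $G_j$ to $G_{j+1}$. Its guard is true if $j=0$, and $z\ge0$ otherwise. From $G_k$, an edge with guard $z=0$ leads to every $X^0$.
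- **Replaying.** Each variable $Y$ has locations $H_0^Y,\dots,H_k^Y$. The location $H_j^Y$ has all the edges of $G_j$, with the same targets, and one *replay edge*. For $j<k$ this edge has guard $x_j=0$, sets $x_j$ to $1$, and leads to $H^Y_{j+1}$. For $j=k$ it has guard $z=0$ and leads to $Y^1$.

Locations other than the $X^i$ and $P_j$ have the empty label. Edges into $G_0$ or a sink set all timers to $0$. Otherwise timers are left unchanged unless we say so. We write $\mathbf G=(G_0;\mathbf 0)$. In all our automata, every sufficiently long path passes through $G_0$ or some $H_0^Y$, and the next $k$ edges overwrite every timer. So the requirement of Definition 2.4 holds.

A *carrier of* $(Y,\mathbf a)$ is a state $(H_0^Y;\tau,\tau+a_1,\dots,\tau+a_{k-1})$ with $\tau\ge0$. From it, the replay edges can be taken with delays
$$\tau,\quad a_1,\quad a_2-a_1,\quad\dots,\quad1-a_{k-1},$$
and they lead to $Y^1(\mathbf a)$. The guessing edges with the same delays lead from $\mathbf G$ to $Y^0(\mathbf a)$.

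**Lemma 3.1.** *Let $h$ be a carrier of $(Y,\mathbf a)$.*

1. *The states reachable from $\mathbf G$ in exactly $k+1$ steps are the $X^0(\mathbf b)$, for all variables $X$ and $\mathbf b\in\Delta_k$. From $h$, they are these states and $Y^1(\mathbf a)$.*
2. *If $h\sim\mathbf G$, then $Y^0(\mathbf a)\sim Y^1(\mathbf a)$.*

*Proof.* On any such path, $z$ is set to $1$ first. The timers $x_j$ are set to $1$ after further times $0\le b_1\le\dots\le b_{k-1}\le1$. The last edge is taken when $z=0$, at which point $x_j=b_j$. The path ends in $Y^1$ only if it consists of replay edges. This proves (1).

If $h\sim\mathbf G$, then by (1) we have $Y^1(\mathbf a)\sim X^0(\mathbf b)$ for some $X$ and $\mathbf b$. The labels give $X=Y$, and the weights of the probes give $\mathbf b=\mathbf a$. ∎

The converse of (2) will be used inside recursive definitions, so we state it as a proof principle.

**Lemma 3.2.** *Choose $\mathcal W(X)\subseteq\Delta_k$ for each variable $X$, and call a carrier of $(Y,\mathbf b)$ good if $\mathbf b\in\mathcal W(Y)$. Let $\mathcal P$ be a set of pairs containing $(X^0(\mathbf a),X^1(\mathbf a))$ whenever $\mathbf a\in\mathcal W(X)$. Let $\approx$ be generated by $\mathcal P$ and the pairs $(\mathbf G,h)$ with $h$ good. If every pair in $\mathcal P$ is balanced, then $\mathcal P\subseteq{\sim}$.*

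*Proof.* For each good carrier, let $h_0,\dots,h_{k+1}$ be its replay path. Let $\mathbf G=s_0,\dots,s_{k+1}$ be the guessing path with the same delays, chosen so that $(s_{k+1},h_{k+1})\in\mathcal P$. Add the pairs $(s_j,h_j)$, $j\le k$, to $\mathcal P$.

The states $s_j$ and $h_j$ agree on $x_0,\dots,x_{j-1}$, and the edges of $G_j$ read no other timer. So $h_j$ has exactly the transitions of $s_j$ and one more, which is masked by $s_j\to s_{j+1}$. Now apply Lemma 2.2. ∎

To *postpone* an edge by $c$, add $z\le0$ to its guard, and then replace each timer $x_j$ by $x_j+c$ in the guard and the update. From a state with $z=0$, the postponed edge has the same targets as the original, with weights increased by $c$.

A *move* is an edge that leads from every $X^i(\mathbf a)$ only to carriers, with weights in $[0,2]$. The simplest is $\mathrm{stay}(Y)$, which has guard $z=0$ and target $H_0^Y$, and leads to a carrier of $(Y,\mathbf a)$. A finite set of moves can be attached to a variable $X$ in two ways.

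- **All.** Both $X^0$ and $X^1$ get an edge to $G_0$ with guard true. Only $X^1$ gets the moves.
- **Some.** Both $X^0$ and $X^1$ get the moves and their postponements by $2$. Only $X^0$ gets an edge to $G_0$, with guard $z=-2$.

**Lemma 3.3.** *Let $X$ be equipped with All (respectively Some), and consider the carriers to which the moves lead from position $\mathbf a$.*

1. *In the setting of Lemma 3.2, if all (some) of them are good, then $(X^0(\mathbf a),X^1(\mathbf a))$ is balanced.*
2. *If $X^0(\mathbf a)\sim X^1(\mathbf a)$, then all (some) of them are bisimilar to $\mathbf G$.*

*Proof.* With All, the state $X^0(\mathbf a)$ reaches $\mathbf G$ with every weight and has no other successor with empty label. Both claims follow.

With Some, the only transition that is not shared is $X^0(\mathbf a)\xrightarrow{2}\mathbf G$. The successors of $X^1(\mathbf a)$ with empty label are the carriers, and each is reached with a weight at most $2$ and a weight at least $2$. Again both claims follow. ∎

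## 4. Two Clocks

We first show that two timers can evaluate certain equations over sets of reals. We then simulate counter machines by such equations.

### 4.1. From Equations to Automata

In this section variables denote subsets of $(0,1)$, and the result of every operation is intersected with $(0,1)$. Arithmetic operations on sets are elementwise, and
$${\downarrow}Y=\{a\mid(a,2a)\cap Y\ne\emptyset\}.$$
Thus ${\downarrow}$ distributes over unions, and ${\downarrow}(\alpha,\beta)=(\alpha/2,\beta)$.

An *open system* has one equation for each variable $X$. Its right-hand side is a rational interval $(\alpha,\beta)$ or one of
$$Y\cup Z,\qquad Y\cap Z,\qquad1-Y,\qquad Y-Z,\qquad{\downarrow}Y .$$
These operations are monotone, preserve openness and commute with increasing unions. So there is a least solution $\mu$, and it consists of open sets. Extra variables allow nested expressions, such as $Y+Z=1-((1-Y)-Z)$. Components of the least solution of one system may be used as constants in another.

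Given an open system, take the construction of Section 3 with $k=2$, and add edges according to the equation of each $X$.

- **$X=(\alpha,\beta)$.** Give $X^1$ an edge to $G_0$ with guard $z=0\wedge\alpha<x<\beta$.
- **$X=Y\cup Z$ and $X=Y\cap Z$.** Use All and Some, respectively, with the moves $\mathrm{stay}(Y)$ and $\mathrm{stay}(Z)$.
- **$X=1-Y$.** Use All with one move to $H_0^Y$, having guard $z=0$ and update $(x,1)$. From position $a$ it leads to a carrier of $(Y,1-a)$.
- **$X=Y-Z$.** Take new locations $S^0,S^1$. All the following edges have guard $x<0\wedge z>-1$. Each $X^i$ has an edge to $S^i$. Each $S^i$ has an edge to $H_0^Y$ with update $(z+1,1)$ and an edge to $H_0^Z$ with update $(x+1,1)$. Only $S^0$ has an edge to $G_0$.
- **$X={\downarrow}Y$.** Take new locations $V^0,V^1$ and the edges below.

| source | guard | update | target |
|---|---|---|---|
| $X^0,X^1$ | $-1<z<0$ | $(z+1,x+1)$ | $V^1$ |
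| $X^0,X^1$ | $-2<z<-1$ | $(z+2,x+2)$ | $V^1$ |
| $X^0$ | $z=-1$ | $(x+1,0)$ | $V^0$ |
| $V^0,V^1$ | $z=0$ | $(0,0)$ | $P_1$ |
| $V^0,V^1$ | true | $(0,0)$ | $G_0$ |
| $V^0,V^1$ | $0<z<1$ | $(0,z)$ | $H_0^Y$ |
| $V^0,V^1$ | $-2<z<-1$ | $(0,z+2)$ | $H_0^Y$ |
| $V^1$ | $0<x<1$ | $(0,x)$ | $H_0^Y$ |

We list the transitions that the last two gadgets produce for $a\in(0,1)$.

For $Y-Z$, the state $X^i(a)$ reaches $S^i(a,t)=(S^i;-t,a-t)$ with weight $t$, for each $t\in(a,1)$. For each $t'\in[t,1)$, the state $S^i(a,t)$ reaches carriers of $(Y,t')$ and $(Z,t'-a)$ with weight $t'-t$. The state $S^0(a,t)$ also reaches $\mathbf G$ with these weights.

For ${\downarrow}Y$, write $V^i(r,r')=(V^i;r,r')$, and let $c(b)=(H_0^Y;0,b)$ for $b\in(0,1)$. Both $X^i(a)$ reach $V^1(r,r+a)$ with weights $1-r$ and $2-r$, for each $r\in(0,1)$. In addition, $X^0(a)$ reaches $V^0(a,0)$ with weight $1$. The state $V^i(r,r')$ reaches

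- the sink with weight $r$, and $\mathbf G$ with every weight;
- $c(b)$ with weight $2+r-b$, and also with weight $r-b$ if $b\le r$;
- $c(b)$ with weight $r'-b$, if $i=1$ and $b\le r'$.

**Lemma 4.1.** *Let $a\in(0,1)$. If $a\notin\mu(X)$, then $X^0(a)\sim X^1(a)$. If $a\in\mu(X)$, then $X^0(a)\not\equiv X^1(a)$.*

*Proof.* For the first claim, apply Lemma 3.2 with $\mathcal W(X)=(0,1)\setminus\mu(X)$. Let $a\in\mathcal W(X)$. If $X$ is an interval, the two states have the same transitions. Lemma 3.3 covers $\cup$, $\cap$ and $1-Y$.

If $X=Y-Z$, put all pairs $(S^0(a,t),S^1(a,t))$ into $\mathcal P$. This balances $(X^0(a),X^1(a))$. For every $t'\in(a,1)$ we have $t'\notin\mu(Y)$ or $t'-a\notin\mu(Z)$. So each transition from $S^0(a,t)$ to $\mathbf G$ is masked by a transition of the same weight to a good carrier.

If $X={\downarrow}Y$, put $(V^0(a,0),V^1(a,2a))$ into $\mathcal P$. This balances $(X^0(a),X^1(a))$, because $1-a\le1\le2-a$. It remains to mask the transitions $V^1(a,2a)\xrightarrow{2a-b}c(b)$. If $b\le a$, then $V^0(a,0)$ reaches $c(b)$ with weights $a-b$ and $2+a-b$, which enclose $2a-b$. If $a<b\le2a$, then $c(b)$ is good, since the open set $\mu(Y)$ misses $(a,2a)$ and therefore also $2a$. The transition is then masked by one to $\mathbf G$.

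For the second claim, let $F(X)$ be the set of $a\in(0,1)$ for which a single formula is true at $X^1(b)$ and false at $X^0(b)$ for all $b$ near $a$. We show that the right-hand side of each $X$, evaluated at $F$, is contained in $F(X)$. This gives $\mu(X)\subseteq F(X)$.

Suppose that $\chi$ witnesses $w\in F(Y)$. Choose rationals $0<\alpha<w<\beta<1$ so close to $w$ that $\chi$ works on $[\alpha,\beta]$. Call
$$\psi=\Diamond\Diamond\Diamond\,(Y\wedge L_\alpha p_1\wedge M_\beta p_1\wedge\chi)$$
a *detector* for $(Y,w)$. By Lemma 3.1(1), it is false at $\mathbf G$, and it is true at a carrier of $(Y,b)$ iff $b\in[\alpha,\beta]$. It is also false at the sink. Now let $a$ lie in the right-hand side of $X$ evaluated at $F$.

*Interval.* The formula $\Diamond\neg p_1$ is a witness.

*Union and $1-Y$.* Take $\Diamond\psi$, where $\psi$ is a detector for $(Y,a)$, $(Z,a)$ or $(Y,1-a)$, as appropriate.

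*Intersection.* Take $\Box(p_1\vee\psi\vee\psi')$, with detectors for $(Y,a)$ and $(Z,a)$.

*Difference.* Let $t\in F(Y)$ and $t-a\in F(Z)$, and let $\psi$ be the disjunction of the two detectors. There is a rational $\delta>0$ such that, for all $b$ near $a$, every transition of $S^1(b,t)$ of weight below $\delta$ leads to $\psi$. So $S^1(b,t)$ satisfies
$$\eta=\neg p_1\wedge(\Box\psi\vee L_\delta\neg\psi).$$
Every state $S^0(b,t')$ reaches $\mathbf G$ with weight $0$ and thus falsifies $\eta$. Take $\Diamond\eta$.

*The operation ${\downarrow}$.* Let $w\in F(Y)\cap(a,2a)$, and take a detector $\psi$ for $(Y,w)$ with $\alpha>a$. Choose rationals with $w/2<\rho_1<a<\rho_2<\alpha$, and put
$$\eta=L_{\rho_1}p_1\wedge M_{\rho_2}p_1\wedge L_1\psi .$$
Let $b\in(\rho_1,\rho_2)$. Since $b<\alpha$, the state $V^0(b,0)$ reaches $\psi$ exactly with the weights $2+b-b'>1$ for $b'\in[\alpha,\beta]$. Hence it satisfies $\eta$. If $V^1(r,r+b)$ satisfies the first two conjuncts, then $r<w<r+b$. It then reaches $c(w)$ with weight $r+b-w<1$, and falsifies the third. Take $\neg\Diamond\eta$. ∎

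### 4.2. From Counter Machines to Equations

We store the $n$-th configuration of a machine at scale $\lambda^n$, where $\lambda=1/64$. For $n\ge1$, *level $n$* of a set is its part inside $\lambda^n\cdot(1,64)$, described in units of $\lambda^n$. In these units, numbers from later levels are smaller than $1$. For $1\le\alpha<\beta\le64$ define the *window*
$$\langle\alpha,\beta\rangle=\bigcup_{n\ge1}\lambda^n\cdot(\alpha,\beta).$$
It is *standard* if $\alpha$ and $\beta$ are integers with $10\le\alpha<\beta\le40$ and $\beta-\alpha\le5$.

**Lemma 4.2.** *The standard windows and their halves are components of the least solution of an open system.*

*Proof.* We first express the half of a standard window $\langle\alpha,\beta\rangle$ by standard windows. For $m\in\{10,14\}$ let $\rho=m+\lceil\beta/2\rceil$ and $\sigma=\rho-\beta/2$. Then $16\le\rho\le34$ and $\sigma\in\{m,m+\frac12\}$. Put
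$$D_m=\langle\rho-3,\rho\rangle-\big(\langle m,m+1\rangle\cap{\downarrow}\langle2\sigma,2\sigma+1\rangle\big)=\langle\rho-3,\rho\rangle-\langle\sigma,m+1\rangle .$$
Differences of numbers from the same level form $\langle\lceil\beta/2\rceil-4,\beta/2\rangle$, for both values of $m$. Positive differences of numbers from distinct levels lie in $\langle\rho-4,\rho\rangle$, and these windows are disjoint for the two values of $m$. Since $\lceil\beta/2\rceil-4<\alpha/2$, we obtain
$$\tfrac12\langle\alpha,\beta\rangle={\downarrow}\langle\alpha,\beta\rangle\cap D_{10}\cap D_{14}.\tag{1}$$
This identity remains true if all windows are multiplied by $2^{-j}$, or if all are restricted to one level.

Take variables $U_{j,\alpha,\beta}$ for $0\le j\le6$. Define $U_{j+1,\alpha,\beta}$ by the right-hand side of (1), with each standard window $\langle\alpha',\beta'\rangle$ replaced by $U_{j,\alpha',\beta'}$. Close the cycle by
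$$U_{0,\alpha,\beta}=(\lambda\alpha,\lambda\beta)\cup U_{6,\alpha,\beta}.$$
The sets $2^{-j}\langle\alpha,\beta\rangle$ form a solution. By induction on $i\ge0$, every solution satisfies $2^{-i}\lambda\cdot(\alpha,\beta)\subseteq U_{i\bmod6,\alpha,\beta}$. So this solution is the least one. ∎

We use machines with two counters, initially zero, and instructions that increment, decrement, test for zero or halt. We may assume that only positive counters are decremented. The halting problem for these machines is $\Sigma^0_1$-complete [Min67].

**Lemma 4.3.** *From a counter machine one can compute an open system and a variable $X$ such that the machine halts iff $\frac12\in\mu(X)$.*

*Proof.* Let $W=\langle13,18\rangle$ and $W'=\langle28,33\rangle$. For a set $D\subseteq W$ whose levels are open intervals or empty, define
$$\begin{aligned}
\mathrm{inc}(D)&=W\cap{\downarrow}\big(W'\cap(D+\langle15,16\rangle)\big),\\
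\mathrm{dec}(D)&=W\cap\big((W'\cap(D+D))-\langle14,15\rangle\big),\\
\mathrm{next}(D)&=W\cap{\downarrow}^5\big(\tfrac12W\cap{\downarrow}D\big),\\
\mathrm{flag}(D)&=W\cap{\downarrow}^6\big(\tfrac12W\cap{\downarrow}D\big).
\end{aligned}$$
Sums across distinct levels lie in $\langle13,19\rangle$ and are removed by $W'$. Positive differences across distinct levels lie in $\langle27,33\rangle$ and are removed by $W$. Hence inc and dec act on each level separately, as follows:
$$\begin{aligned}
\mathrm{inc}&:\ (u,18)\mapsto(u+15,33)\mapsto\big(\tfrac{u+15}2,18\big)&&\text{for }13\le u\le17,\\
\mathrm{dec}&:\ (u,18)\mapsto(2u,33)\mapsto(2u-15,18)&&\text{for }14\le u\le16 .
\end{aligned}$$

If level $n$ of $D$ is $(u,u')$, then level $n$ of $\frac12W\cap{\downarrow}D$ is $(u/2,9)$. In the units of level $n+1$, the operations ${\downarrow}^5$ and ${\downarrow}^6$ turn this interval into $(u,576)$ and $(u/2,576)$. These meet $W$ only at level $n+1$. So level $n+1$ of $\mathrm{next}(D)$ is $(u,18)$, and that of $\mathrm{flag}(D)$ is $(13,18)$. Both are empty if level $n$ of $D$ is empty.

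Take a variable $Q_\iota$ for each instruction $\iota$, and variables $C_i^+,C_i^-$ for each counter $i$. Suppose that the $n$-th configuration of the run has instruction $\iota$ and counter values $c_1,c_2$. We say that it is *stored* if, at level $n$,
$$Q_\iota=(13,18),\qquad Q_{\iota'}=\emptyset\ \text{ for }\iota'\ne\iota,\qquad C_i^\pm=(15\pm2^{1-c_i},\,18).$$
Then inc and dec increment and decrement $c_i$. Moreover, level $n$ of $C_i^-\cap\langle13,14\rangle$ is nonempty iff $c_i=0$, and level $n$ of $C_i^+\cap\langle16,17\rangle$ is nonempty iff $c_i>0$. The equations are
$$\begin{aligned}
C_i^\pm&=\lambda\cdot(15\pm2,18)\ \cup\bigcup_{\iota\ne\mathrm{halt}}\mathrm{next}\big(\mathrm{op}_{\iota,i}(C_i^\pm\cap Q_\iota)\big),\\
Q_{\iota'}&=I_{\iota'}\ \cup\ \bigcup\mathrm{flag}(Q_\iota\cap J).
\end{aligned}$$
Here $\mathrm{op}_{\iota,i}$ is inc, dec or the identity, according to what $\iota$ does to counter $i$. The set $I_{\iota'}$ is $\lambda\cdot(13,18)$ for the initial instruction and empty otherwise. The last union ranges over the ways in which control passes from an instruction $\iota$ to $\iota'$. For a branch of a test, $J$ is the corresponding one of the two intersections above, and otherwise $J=W$.

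Treat the windows as constants, by Lemma 4.2, and iterate from the empty sets. By induction, the $n$-th iterate stores the first $n$ configurations, as far as they exist, and contains nothing else. So $\mu(Q_{\mathrm{halt}})$ is nonempty iff the machine halts. Its elements are below $\frac12$, so $X=Q_{\mathrm{halt}}+(0,1)$ is as required. ∎

**Theorem 4.4 (Undecidability).** *From a counter machine one can compute a timed automaton with two clocks and locations $q,q'$ such that*

- *if the machine does not halt, then $(q,\mathbf 0)\sim(q',\mathbf 0)$, and*
- *if it halts, then $(q,\mathbf 0)\not\equiv(q',\mathbf 0)$.*

*Hence every relation between $\sim$ and $\equiv$ is undecidable for two clocks. For $k\ge2$, the problem $\mathrm{Bisim}_k$ is $\Pi^0_1$-hard and $\mathrm{Equiv}_k$ is $\Pi^0_1$-complete.*

*Proof.* Combine Lemmas 4.3, 4.1 and 2.5. Unused clocks can be added freely. For the upper bound, the truth of a formula of $\mathcal L$ at $(q,\mathbf 0)$ translates effectively into the decidable first-order theory of $(\mathbb R,+,<,1)$. So one can search for a distinguishing formula. ∎

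## 5. Three Clocks

A third clock allows both existential and universal choices of reals. We first say which complexity this leads to.

A *positive system* is a finite list of equivalences $R_i(\bar n,\bar A)\Leftrightarrow\Phi_i$, with number arguments $\bar n$ and set arguments $\bar A$. Each $\Phi_i$ is a parameter-free formula of second-order arithmetic in which the additional symbols $R_j$ occur only positively. A subset of $\mathbb N$ is *coinductive* if it is a component of the greatest solution of a positive system (see [Mos74]).

Every analytical set, that is, every set definable in second-order arithmetic, is coinductive. So is the set of true sentences of second-order arithmetic, since Tarski's clauses for formulae in negation normal form make up a positive system with a unique solution. By Tarski's theorem that set is not analytical.

### 5.1. From Equations to Automata

We describe $(a,b)\in\Delta_3$ by its *gaps* $g=(g_1,g_2,g_3)=(a,b-a,1-b)$. For $Y\subseteq\Delta_3$, let $\exists_jY$ consist of those $g$ for which some position $g'$ with $g'_j=g_j$ is in $Y$. Let $\forall_jY$ consist of those $g$ for which every such $g'$ is in $Y$. A *gap system* has one equation for each variable, with a right-hand side of one of the forms
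$$Y\cap Z,\quad Y\cup Z,\quad\forall_jY,\quad\exists_jY,\quad[g_j=0],\quad[g_j\ne0],\quad[g_1=g_2],\quad[g_1\ne g_2].$$
Let $\nu$ be its greatest solution.

**Lemma 5.1.** *From a gap system one can compute a timer automaton with three timers and integer constants in which $X^0(g)\sim X^1(g)$ iff $g\in\nu(X)$.*

*Proof.* Take the construction of Section 3 with $k=3$. The move $\mathrm{keep}_j(Y)$ below has target $H_0^Y$. From $(a,b)$ it leads to carriers of exactly those positions that have the same $j$-th gap.

| move | guard | update | delay $d$ | position carried |
|---|---|---|---|---|
| $\mathrm{keep}_1$ | $x\le0\wedge z\ge-1$ | $(z+2,x+2,2)$ | $[a,1]$ | $(a,d)$ |
| $\mathrm{keep}_2$ | $y\le0\wedge x\ge-1$ | $(1,x+2,y+2)$ | $[b,1+a]$ | $(a+1-d,\,b+1-d)$ |
| $\mathrm{keep}_3$ | $y\ge0$ | $(z+2,2,y+2)$ | $[0,b]$ | $(d,b)$ |

We equip each variable $X$ according to its equation.

- For $Y\cap Z$ use All, and for $Y\cup Z$ use Some, with $\mathrm{stay}(Y)$ and $\mathrm{stay}(Z)$.
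- For $\forall_jY$ use All, and for $\exists_jY$ use Some, with $\mathrm{keep}_j(Y)$.
- For $[g_j=0]$ give $X^1$ an edge to $G_0$. For $j=1,2,3$, its guard is $z=0\wedge x>0$, $\ x=0\wedge y>0$ and $y=0\wedge z>-1$, respectively. For $[g_j\ne0]$ replace $>$ by $=$. The edge can be taken iff the condition fails.
- For $[g_1=g_2]$ use the edges of Example 2.6.
- For $[g_1\ne g_2]$ keep the third edge of that example, by which $X^0(g)$ reaches $E(g_2)$ with a weight in $[2,3]$. Give both $X^i$ two edges to $E$ with update $(x+1,0,0)$, and their postponements by $3$. The guards are $-1\le x\le0\wedge z<-1$ and $-1\le x\le0\wedge z>-1$. These edges reach exactly the $E(r)$ with $r\in[0,1]\setminus\{g_1\}$, each with a weight at most $2$ and a weight at least $3$.

In the last three cases, $(X^0(g),X^1(g))$ is balanced if $g$ satisfies the condition, and the two states are not bisimilar otherwise.

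Lemmas 3.2 and 3.3(1), with $\mathcal W=\nu$, now show that $g\in\nu(X)$ implies $X^0(g)\sim X^1(g)$. Conversely, consider the sets $\{g\mid X^0(g)\sim X^1(g)\}$. By Lemmas 3.3(2) and 3.1(2), each is contained in its right-hand side evaluated at these sets. Hence they are contained in the greatest solution. ∎

### 5.2. From Second-Order Arithmetic to Equations

We now work with subsets of $[0,1]$. Results of operations are intersected with $[0,1]$, and $\overline U=[0,1]\setminus U$. The *dual* of an operation $o$ sends $U,V$ to the complement of $o(\overline U,\overline V)$.

Call a set *definable* if it is a component of the greatest solution of finitely many equations whose right-hand sides are built from variables, the constants $\{0\}$ and $(0,1]$, the operations
$$U\cup V,\quad U\cap V,\quad1-U,\quad U/2,\quad U+V,\quad U-V,$$
and their duals. By joining systems, definable sets may be used as further constants.

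**Lemma 5.2.** *If $U$ is definable, then $\{g\mid g_1\in U\}$ is a component of the greatest solution of a gap system.*

*Proof.* Write $U^{(j)}=\{g\mid g_j\in U\}$. If $\{i,j,l\}=\{1,2,3\}$, then
$$(1-U)^{(j)}=\exists_j\big(U^{(i)}\cap[g_l=0]\big).$$
Repeating this step produces any of the sets $U^{(j)}$ and $(1-U)^{(j)}$ from any other. Furthermore,
$$\begin{aligned}
(1-(U+V))^{(3)}&=\exists_3\big(U^{(1)}\cap V^{(2)}\big),\\
(U-V)^{(1)}&=\exists_1\big(V^{(2)}\cap(1-U)^{(3)}\big),\\
(U/2)^{(1)}&=\exists_1\big([g_1=g_2]\cap(1-U)^{(3)}\big).
\end{aligned}$$
The two constants are $[g_1=0]$ and $[g_1\ne0]$. Duals are obtained by exchanging $\cup$ with $\cap$, $\exists_j$ with $\forall_j$, and $=$ with $\ne$. The downward iterations of a system and of its translation correspond stage by stage under $U\mapsto U^{(1)}$. Finally, nested expressions are removed by extra variables. ∎

We use expansions in base $8$ that do not end in $777\dots$. The maps $f_d(a)=(d+a)/8$, for digits $d$, are compositions of $a\mapsto a/2$ and $a\mapsto1-(1-a)/2$.

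Consider a finite graph with edges labeled by digits and a definable set $C_q$ at each vertex $q$. Form the equations
$$U_q=C_q\cup\bigcup_{q\xrightarrow{d}q'}f_d(U_{q'}).\tag{2}$$
In the greatest solution, $U_q$ consists of the numbers $f_{d_1}\cdots f_{d_n}(c)$, where $d_1\dots d_n$ labels a path from $q$ to some $q'$ and $c\in C_{q'}$, together with the numbers $0.d_1d_2\dots$ read along infinite paths from $q$. Indeed, these sets form a solution, and unfolding any member of any solution produces such a finite or infinite path.

In particular, the set $B$ of numbers in $[0,1)$ with all digits in $\{0,1\}$ is definable. Universal quantification will also require its complement.

**Lemma 5.3.** *The set $\overline B$ is definable.*

*Proof.* For $e\in\{2,4\}$, let $K_e$ consist of those $a\in[0,1)$ whose first digit outside $\{0,1\}$, if there is one, is neither $e$ nor $e+1$. It is definable by (2), using one vertex with loops $0$ and $1$ and the constant $\bigcup_{d\notin\{0,1,e,e+1\}}f_d([0,1))$.

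The set $N_e=\{e\cdot8^{-n}\mid n\ge1\}$ is also definable. Use one loop $0$ and the constant $f_e(\{0\})$, and intersect the result with $(0,1]$. We claim that
$$\overline B=\{1\}\cup(K_2-N_2)\cup(K_4-N_4).$$
If $a\in B$, then $a+e\cdot8^{-n}$ has exactly one digit outside $\{0,1\}$, namely $e$ or $e+1$. So $a\notin K_e-N_e$. If $a\in[0,1)\setminus B$, let $d$ be its first digit outside $\{0,1\}$, and choose $e$ with $d\notin\{e,e+1\}$. For large $n$, adding $e\cdot8^{-n}$ changes no digit up to and including $d$. So $a\in K_e-N_e$. ∎

Code an $m$-tuple of subsets of $\mathbb N$ by the number
$$\sum_{j=1}^m\ \sum_{n\in A_j}8^{-(mn+j)}.$$
This is a bijection onto $B$. The *code* of a relation is the set of codes of its tuples. A relation with fewer than $m$ arguments is read as an $m$-ary relation that ignores the others. The *basic relations* are
$$A_i\subseteq A_j,\quad A_i\cap A_j=\emptyset,\quad A_j=A_i+1,\quad A_i=\{0\},\quad|A_i|\le1,\quad A_i\ne\emptyset .$$

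**Lemma 5.4.** *Consider finitely many equivalences $R_i(A_1,\dots,A_{k_i})\Leftrightarrow\Phi_i$, where $\Phi_i$ is built from basic relations and the $R_j$ by $\wedge$, $\vee$ and set quantifiers. For some $m$, the codes of the components of the greatest solution are definable.*

*Proof.* Using spare variables and equalities, arrange that each $R_i$ occurs only with the arguments $A_1,\dots,A_{k_i}$. Let $A_1,\dots,A_m$ be all the variables used.

Let $B_j$ be the code of "all sets other than $A_j$ are empty", and let $O_j$ be the code of "$A_j$ is empty". These two conditions and the first five basic relations can be checked by finite automata that read the digits and reject only by getting stuck. So their codes are definable by (2).

Every element of $B$ is, in exactly one way, the sum of an element of $B_j$ and an element of $O_j$, and every such sum is in $B$. Hence $O_j+(B_j\cap(0,1])$ is the code of $A_j\ne\emptyset$. By Lemma 5.3, the sets
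$$\overline{O_j}=\overline B\cup\big(O_j+(B_j\cap(0,1])\big),\qquad\overline{B_j}=\overline B\cup\big(B_j+(O_j\cap(0,1])\big)$$
are definable as well. Now put
$$\pi_j(U)=\big((U-B_j)\cap O_j\big)+B_j .$$
If $U\cap B$ is the code of $R$, then $\pi_j(U)$ is the code of $\exists A_j\,R$. Consequently $B\cap\overline{\pi_j(\overline U)}$ is the code of $\forall A_j\,R$. The latter set is built from $U$, $B$, $\overline{B_j}$ and $\overline{O_j}$ by intersection and dual operations.

Translate each $\Phi_i$ in this way, replacing $R_j$ by $U_j\cap B$. At every stage of the downward iterations, $U_j\cap B$ is the code of $R_j$. So the same holds for the greatest solutions. ∎

We can now determine the complexity of bisimilarity.

**Theorem 5.5 (Completeness).** *For every $k\ge3$, the problem $\mathrm{Bisim}_k$ is many-one complete for the coinductive sets. Moreover, for every coinductive set $I$ there are a timed automaton with three clocks, locations $q,q'$ and a computable sequence of rational valuations $v_n$ such that*
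$$n\in I\iff(q,v_n)\sim(q',v_n).$$

*Proof.* When reals are coded by sets, the condition in Lemma 2.1 is a positive equivalence, uniformly in the code of the automaton. So $\mathrm{Bisim}_k$ is coinductive.

Let $I$ be given by a positive system in negation normal form. We rewrite it in the form of Lemma 5.4, representing numbers by singletons.

- A set $A$ is a singleton iff $|A|\le1\wedge A\ne\emptyset$. It is not a singleton iff $A\cap A=\emptyset$ or $A$ has two disjoint nonempty subsets. This lets us restrict number arguments and both number quantifiers to singletons.
- Membership and equality of numbers are inclusions, and their negations are disjointness statements.
- Zero and successor are basic. The usual recursions for the graphs of addition and multiplication, restricted to singletons, are positive equivalences with a unique solution. We add them to the system.
- A number is not the sum, or product, of two others iff some different number is. This removes the remaining negations.

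By Lemma 5.4 there are $m$ and a definable $U$ such that $n\in I$ iff $a_n=8^{-(mn+1)}\in U$. By Lemmas 5.2 and 5.1, this holds iff $X^0(a_n,a_n)\sim X^1(a_n,a_n)$ in a fixed automaton with three timers. The two parts of Lemma 2.5 give the two hardness claims. ∎

**Corollary 5.6.** *There is a timed automaton with three clocks that has the following property. Take any logic whose formulae are coded by natural numbers and whose satisfaction relation at the rational states of the automaton is analytical. Then logical equivalence and bisimilarity differ on these states.*

*Proof.* Apply Theorem 5.5 to the set of true sentences of second-order arithmetic. Logical equivalence is analytical, and that set is not. ∎

This applies to $\mathcal L$, and to every extension of $\mathcal L$ with decidable model checking at rational states.

## 6. One Clock

It remains to show that the two clocks in Theorem 4.4 are needed for bisimilarity to be undecidable. Fix an automaton with one clock. Let $\sim_0$ be equality of labels, and let $s\sim_{n+1}t$ if $s$ and $t$ have the same label and the same bounds to every $\sim_n$-class. These equivalence relations decrease and contain $\sim$.

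Let $\Gamma$ be the group of increasing bijections $f$ of $\mathbb R_{\ge0}$ with $f(u+1)=f(u)+1$. It fixes the integers and acts on states by $f(q,u)=(q,f(u))$.

**Lemma 6.1.** *If $s\sim_nt$ and $f\in\Gamma$, then $fs\sim_nft$.*

*Proof.* We use induction on $n$, the case $n=0$ being clear. If $s=(q,u)$ has a transition into $T$, put $m^\pm(s,T)=u+\theta^\pm(s)(T)$. These are the bounds of the clock values at which such transitions are taken. Since $f$ preserves guards and resets, $m^\pm(fs,fT)=f(m^\pm(s,T))$, where $f(\infty)=\infty$.

Let $s=(q,u)\sim_{n+1}t=(q',u')$. By induction, $f$ permutes the $\sim_n$-classes. So it suffices to show that $fs$ and $ft$ have the same bounds to $fT$, for each class $T$ that $s$ and $t$ reach. We know that
$$m^\pm(s,T)-u=m^\pm(t,T)-u'.\tag{3}$$
If $u-u'$ is an integer, then $f$ preserves (3), because it commutes with integer shifts.

Suppose that $u-u'$ is not an integer. We claim that $T$ is $\Gamma$-invariant. This is clear if $T$ contains a state with an integer clock value, so assume that it does not. Then transitions into $T$ do not reset the clock. If all clock values in $T$ were congruent modulo $1$, then $m^-(s,T)$ and $m^-(t,T)$ would be too, contradicting (3).

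So $T$ contains two states whose clock values are not congruent. Some element of $\Gamma$ fixes one of them, hence fixes $T$, and moves the other. Thus $T$ contains two states with the same location and distinct values in the same open unit interval. The group $\Gamma$ is transitive on increasing pairs from that interval, so $T$ contains the whole interval at that location. This subset is invariant, and the claim follows.

The clock values at which an edge leads from a given location into $T$ therefore form a union of integers and open unit intervals. Hence $m^-(s,T)\in\mathbb N\cup\{u\}$ and $m^+(s,T)\in\mathbb N\cup\{\infty\}$, and likewise for $t$. As $u-u'$ is not an integer, (3) forces the bounds from both $s$ and $t$ to $T$ to be $0$ and $\infty$. These bounds are preserved by $f$. ∎

**Theorem 6.2 (Decidability).** *The problem $\mathrm{Bisim}_1$ is decidable.*

*Proof.* Let $K$ be the largest constant of the automaton. States with the same location and clock values above $K$ are bisimilar. So $\sim_n$ is determined by its restriction to clock values in $[0,K+1]$. The group $\Gamma$ has finitely many orbits on pairs of such states. By Lemma 6.1, it follows that ${\sim_{n+1}}={\sim_n}$ for some $n$. This relation is a bisimulation and hence equals $\sim$.

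Each $\sim_n$ is effectively first-order definable in $(\mathbb R,+,<,1)$. We can therefore find such an $n$ and test the given pair. ∎

## 7. Concluding Remarks

On timed automata, keeping only the bounds of the delays gives a much harder equivalence than keeping all of the delays or none. Decidability ends at one clock. With three clocks, logical equivalence is co-recursively enumerable while bisimilarity lies outside the analytical hierarchy. So the characterization of [HLMP18] cannot be extended to timed automata by any logic with decidable model checking.

For two clocks we have only placed bisimilarity between $\Pi^0_1$ and the coinductive sets, and we do not know whether it agrees there with logical equivalence. Our constructions use guards with equality, and it would be interesting to know whether undecidability persists when all guards are open. Finally, our results concern the semantics in which a delay and an edge form one weighted transition. We make no claim about the semantics in which delays are transitions of their own.
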